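# Policy Learning with α-Expected Welfare Generates Its Own Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether the margin and uniqueness conditions used in $\alpha$-expected welfare maximization ($\alpha$-EWM) need to be assumed. For $\alpha<1$, we show that optimality of the tail cutoff implies a sharp weighted margin inequality. It yields the usual margin condition whenever treatment has a non-negligible effect on either the expected shortfall below the cutoff or the probability of falling below it, as happens when treatment changes the dispersion of outcomes. On such distributions, the minimax regret for a policy class of VC dimension $V$ that contains the first-best policy is of order $n^{-1/2}+(V/n)^{2/3}$. For mean welfare it remains $\sqrt{V/n}$. Averaged over $\alpha$, the minimax regret falls to $(V/n)^{2/3}$, and the optimal policy is unique for all but countably many $\alpha$. For an arbitrary VC class, recombining two of its policies attains $n^{-1/2}+(V/n)^{2/3}$ up to logarithms.

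## 1 Introduction

### 1.1 Motivation

Fan, Qi and Xu (2025), henceforth FQX, choose a treatment rule to maximize the average outcome of the worst-off $\alpha$-fraction of the population. They prove a regret bound of order $\sqrt{V/n}$, the same order as for the mean. Their faster rates require a curvature (margin) assumption, and their Wald intervals require a unique optimum. They describe uniqueness as a strong condition that cannot be verified in their application.

For mean welfare, such assumptions are unavoidable, because nothing prevents a large group from being almost indifferent between the two treatments. The first-best $\alpha$-EWM policy appears to have the same problem. It treats an individual when treatment reduces her expected shortfall below a cutoff $\eta^*$, and that reduction could be close to zero for many people. The cutoff, however, is itself optimized. This raises a question: *can near-indifferent individuals accumulate at an optimal cutoff?*

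Consider a group for whom treatment leaves the expected shortfall below $\eta^*$ unchanged but lowers the probability of falling below $\eta^*$. Switching their assignment costs nothing at the old cutoff. It also moves the $\alpha$-quantile, so the old cutoff is no longer optimal, and readjusting it strictly raises welfare. Hence no such group exists at the optimum. Quantitatively, switching a group of size $m$ whose effects are at most $t$ costs at most $mt$ and gains a multiple of $m^2$. Optimality forces $m\lesssim t$, which is a margin condition.

The argument needs treatment to change something for those who are indifferent. This is the case in the motivating design of FQX,
$$Y=20+3A+X-5AX+(1+A+2AX)\epsilon,\qquad X\in[0,1],$$
where treatment at least doubles the standard deviation. The margin condition holds there, and it continues to hold for any other bounded conditional means and any other distribution of $X$ on $[0,1]$.

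### 1.2 Main Contributions

First, we prove a margin inequality with a sharp constant (Theorem 3.1). It requires only bounded conditional outcome densities over the range of possible cutoffs.

Second, we determine the minimax regret (Theorems 4.1 and 4.2). Suppose that all but a fraction $p$ of the population responds to treatment by at least $\delta$, in the sense of Definition 3.1, and that the policy class contains a first-best policy. In the worst case over classes of VC dimension $V$, the minimax regret is of order
$$\varepsilon_n:=\min\left\{\sqrt{\frac Vn},\ \ \sqrt{\frac{\log(e/\delta)}{n}}+\Big(\frac{V}{\delta n}\Big)^{2/3}+\sqrt{\frac{pV}{n}}\right\}.\tag{1.1}$$
The $\alpha$-EWM rule attains this rate without knowing $\delta$ or $p$. For fixed $\delta$ and $p=0$, learning from a class of dimension $n^{1/4}$ has the same order of regret as choosing between two policies. On the same distributions, mean welfare has minimax regret $\sqrt{V/n}$.

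Third, for $p=0$ we show that uniqueness holds for all but countably many $\alpha$, and curvature holds for almost every $\alpha$ (Theorems 5.1 and 5.2). The minimax regret averaged over $\alpha$ is $(V/n)^{2/3}$.

Lastly, we remove the requirement that the class contain a first-best policy (Theorem 6.1). Given a pilot estimate of fixed accuracy, a rule that recombines two policies keeps the rate up to logarithms. Rules confined to the class cannot do so in general.

Section 2 introduces the model, and Section 3 proves the margin inequality. Sections 4, 5 and 6 treat regret, inference and general policy classes. Section 7 concludes. The remaining proofs are in the Appendix.

### 1.3 Related Literature

**Mean-optimal policy learning.** Kitagawa and Tetenov (2018) and Athey and Wager (2021) establish the rate $\sqrt{V/n}$. Faster uniform rates rely on an assumed margin condition, following Tsybakov (2004) and Massart and Nédélec (2006). Luedtke and Chambaz (2020) obtain faster rates for a fixed distribution. Ties make the optimal value irregular (Hirano and Porter, 2012; Luedtke and van der Laan, 2016).

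**Risk-averse policy learning.** Qi, Pang and Liu (2023) study lower-tail averages, and Kitagawa and Tetenov (2021) study rank-dependent welfare. Wan, Li and Wu (2026) show that Lipschitz risk functionals can be learned at the minimax rate of the mean. Burgh and Melo (2026) find the minimax rate $\sqrt{V/(n\alpha)}$ for the lower-tail average of conditional mean welfare. Mandal (2026) obtains fast rates for distributionally robust objectives under an assumed margin condition. To our knowledge, earlier work neither derives a margin condition from the welfare criterion nor shows that the criterion can make learning faster than for the mean.

**Stability arguments in other fields.** The idea that optimality empties a decision boundary has precedents. The Voronoi boundaries of an optimal quantizer carry no mass (Graf and Luschgy, 2000). In disordered systems, stability of the ground state bounds the density of low-energy excitations (Efros and Shklovskii, 1975; Müller and Wyart, 2015). Generic uniqueness and quadratic growth under perturbations of an objective are familiar in optimization; see Drusvyatskiy, Ioffe and Lewis (2016) and Cox (2020). Section 6 adapts the two-element aggregation of Audibert (2007) and Bousquet and Zhivotovskiy (2021), which Sawarni, Jin, Whitehouse and Syrgkanis (2025) use for policy learning with abstention.

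The closest paper is FQX, whose criterion, dual formulation and estimator we use throughout.

We write $(u)_-=\min(u,0)$ and $(u)_+=\max(u,0)$. The empirical measure is $\mathbb P_n$, and $P(S)=\mathbb P(X\in S)$ for a set $S$ of covariate values. The positive constants $c$ and $C$ may change between occurrences. We assume that empirical maximizers exist and that the function classes are pointwise measurable.

## 2 α-Expected Welfare and the First-Best Policy

We observe i.i.d. copies of $Z=(X,A,Y)$. The covariate $X$ lies in a Euclidean space $\mathcal X$, the treatment is $A\in\{0,1\}$, and $Y=Y(A)$. Let $\Pi_o$ be the set of all Borel policies $\pi:\mathcal X\to\{0,1\}$. Let $F_\pi$ be the distribution function of $Y(\pi):=Y(\pi(X))$, and let $F_a(\cdot|x)$ be that of $Y(a)$ given $X=x$. For $\alpha\in(0,1)$, define
$$\mathbb W_\alpha(\pi)=\frac1\alpha\int_0^\alpha F_\pi^{-1}(s)\,ds,\qquad L(\pi)=\alpha\,\mathbb W_\alpha(\pi).$$
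We state results for $L$. Dividing by $\alpha$ gives the results for the $\alpha$-expected welfare $\mathbb W_\alpha$.

**Assumption 2.1.** $Y(0),Y(1)\in[0,1]$, and $(Y(0),Y(1))$ is independent of $A$ given $X$. The propensity score lies in $[\kappa,1-\kappa]$ for some $\kappa>0$.

**Assumption 2.2.** There are a known interval $\mathcal B=[\underline\eta,\overline\eta]\subseteq[0,1]$ and a constant $M\ge1$ such that:

1. $F_\pi(\underline\eta)\le\alpha\le F_\pi(\overline\eta)$ for all $\pi\in\Pi_o$;
2. each $F_a(\cdot|x)$ is $M$-Lipschitz on $\mathcal B$.

Atoms outside $\mathcal B$, such as zero earnings, are allowed. Put $\mu_a(x,\eta)=\mathbb E[(Y(a)-\eta)_-\mid X=x]$ and
$$\tau(x,\eta)=\mu_1(x,\eta)-\mu_0(x,\eta),\qquad \Delta(x,\eta)=F_0(\eta|x)-F_1(\eta|x).$$
If $\eta$ is read as a poverty line, $\tau$ is the reduction in the poverty gap and $\Delta$ is the reduction in the poverty rate. On $\mathcal B$ we have $\partial_\eta\tau=\Delta$, so $\tau(x,\cdot)$ is continuously differentiable and 1-Lipschitz there. Define
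$$U(\pi,\eta)=\alpha\eta+\mathbb E(Y(\pi)-\eta)_-=\alpha\eta+\mathbb E[\mu_0(X,\eta)+\pi(X)\tau(X,\eta)].$$
By Rockafellar and Uryasev (2000), $L(\pi)=\max_\eta U(\pi,\eta)$, and the maximum is attained at every $\alpha$-quantile of $F_\pi$; see also Lemma 3.1 of FQX.

**Lemma 2.1.** Under Assumption 2.2, for all $\pi\in\Pi_o$ and $\eta\in\mathcal B$,
$$L(\pi)\ge U(\pi,\eta)+\frac{(F_\pi(\eta)-\alpha)^2}{2M}.$$

*Proof.* Choose $q\in\mathcal B$ with $F_\pi(q)=\alpha$. Then $L(\pi)-U(\pi,\eta)=\int_\eta^q(\alpha-F_\pi(y))\,dy$. If $D=\alpha-F_\pi(\eta)>0$, then $q\ge\eta+D/M$ and the integrand is at least $(D-M(y-\eta))_+$. The integral is therefore at least $D^2/(2M)$. The case $D<0$ is symmetric, and $D=0$ is immediate. ∎

For fixed $\eta$, the policy $\pi_\eta=\mathbf 1\{\tau(\cdot,\eta)>0\}$ maximizes $U(\cdot,\eta)$. The first-best value is thus $L^*=\max_{\eta\in\mathcal B}U(\pi_\eta,\eta)$. Let $G(\eta)=L^*-U(\pi_\eta,\eta)$, and call $\eta$ an *optimal cutoff* if $G(\eta)=0$. For $\theta=(\pi,\eta)$,
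$$\mathcal E(\theta):=L^*-U(\theta)=G(\eta)+\mathbb E\big[|\tau(X,\eta)|\,\mathbf 1\{\pi(X)\ne\pi_\eta(X)\}\big].\tag{2.1}$$

## 3 A Margin Inequality

**Theorem 3.1.** Under Assumption 2.2, for every $\eta\in\mathcal B$ and every Borel set $S\subseteq\mathcal X$,
$$\big(\mathbb E[|\Delta(X,\eta)|\mathbf 1_S]\big)^2\le 4M\,\big(\mathbb E[|\tau(X,\eta)|\mathbf 1_S]+2G(\eta)\big).\tag{3.1}$$
The constant 4 cannot be lowered, even at an optimal cutoff.

*Proof.* Let $\pi^+=\pi^-=\pi_\eta$ outside $S$. On $S$, let $\pi^+=\mathbf 1\{\Delta(\cdot,\eta)>0\}$ and $\pi^-=1-\pi^+$. At each point of $S$, exactly one of these policies differs from $\pi_\eta$. By (2.1),
$$\mathcal E(\pi^+,\eta)+\mathcal E(\pi^-,\eta)=2G(\eta)+\mathbb E[|\tau(X,\eta)|\mathbf 1_S].$$
Since $L(\pi^\pm)\le L^*$, Lemma 2.1 shows that the left side is at least
$$\frac{(F_{\pi^+}(\eta)-\alpha)^2+(F_{\pi^-}(\eta)-\alpha)^2}{2M}\ge\frac{(F_{\pi^-}(\eta)-F_{\pi^+}(\eta))^2}{4M}.$$
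Finally, $F_{\pi^-}(\eta)-F_{\pi^+}(\eta)=\mathbb E[|\Delta(X,\eta)|\mathbf 1_S]$. Section C.1 gives a case of equality. ∎

Take an optimal cutoff and $S=\{\tau=0\}$. The theorem then says that almost everyone who is tied in the poverty gap is also tied in the poverty rate. This suggests the following definition.

**Definition 3.1.** For $\delta\in(0,1]$, the set of *$\delta$-responsive* covariate values is
$$\mathcal X_\delta=\big\{x:\ \max(|\tau(x,\eta)|,|\Delta(x,\eta)|)\ge\delta\ \text{ for all }\eta\in\mathcal B\big\}.$$

**Assumption 3.1.** $\mathbb P(X\notin\mathcal X_\delta)\le p$.

The assumption is vacuous for $p=1$. Even for $p=0$, it allows the entire population to be tied at a given cutoff, and it allows every conditional average treatment effect to be zero.

**Corollary 3.1.** Under Assumption 2.2, for all $\eta\in\mathcal B$ and $t>0$,
$$\mathbb P\big(X\in\mathcal X_\delta,\ |\tau(X,\eta)|\le t\big)\le\frac{4Mt}{\delta^2}+\frac{\sqrt{8MG(\eta)}}{\delta}.\tag{3.2}$$
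In particular, if $p=0$, the margin condition $\mathbb P(|\tau(X,\eta^*)|\le t)\le4Mt/\delta^2$ holds at every optimal cutoff $\eta^*$.

*Proof.* For $t\ge\delta$, the right side exceeds one. For $t<\delta$, let $S$ be the set on the left, so that $|\Delta|\ge\delta$ on $S$. Then (3.1) gives $\delta^2P(S)^2\le4MtP(S)+8MG(\eta)$, which implies (3.2). ∎

**Example 1 (Treatments that change dispersion).** Let $Y(a)=m_a(X)+\sigma_a(X)\epsilon$, where $\epsilon$ is independent of $X$ and has distribution function $\Phi$ with a bounded density. Put $\Psi(z)=\int_{-\infty}^z\Phi$ and $z_a=(\eta-m_a(x))/\sigma_a(x)$. Suppose that the $\sigma_a$ are bounded away from zero and infinity. Suppose also that, for $\eta\in\mathcal B$, the $z_a$ lie in a compact interval on which $\Psi>0$ and $\Phi'\ge\phi_0>0$. Then $\tau=\sigma_0\Psi(z_0)-\sigma_1\Psi(z_1)$ and $\Delta=\Phi(z_0)-\Phi(z_1)$. Since $\Psi$ is 1-Lipschitz,
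$$|\sigma_1-\sigma_0|\,\Psi(z_0)\le|\tau|+\sigma_1|z_1-z_0|\le|\tau|+\sigma_1|\Delta|/\phi_0 .$$
If $|\sigma_1-\sigma_0|$ is bounded away from zero, Assumption 3.1 holds with $p=0$ for some $\delta>0$. No smoothness of $m_a$ and no condition on the law of $X$ is needed.

**Remark 3.1.** The results of this section use only integrability of the outcomes, so they cover the Gaussian design in Section 1.1. Continuity near the cutoff is essential. For binary outcomes, $L(\pi)=(\alpha-1+\mathbb EY(\pi))_+$, and the problem reduces to that of the mean.

## 4 Minimax Regret Bounds

### 4.1 The Estimator and an Upper Bound

Let $\bar\mu_a$ be either $\mu_a$ (doubly robust score) or $0$ (inverse propensity score). Define
$$\Gamma_{a,\eta}=\bar\mu_a(X,\eta)+\frac{\mathbf 1\{A=a\}}{\mathbb P(A=a\mid X)}\big((Y-\eta)_--\bar\mu_a(X,\eta)\big),\qquad\gamma_\eta=\Gamma_{1,\eta}-\Gamma_{0,\eta}.$$
The score $g_\theta=\alpha\eta+\Gamma_{0,\eta}+\pi\gamma_\eta$ has mean $U(\theta)$. Both $\Gamma_{0,\eta}$ and $\gamma_\eta$ are bounded by $K=4/\kappa$ and are $K$-Lipschitz in $\eta$.

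Let $\Pi$ have VC dimension at most $V$, where $1\le V\le n$, and put $\Theta=\Pi\times\mathcal B$. The $\alpha$-EWM rule $\widehat\theta_n=(\widehat\pi_n,\widehat\eta_n)$ maximizes an empirical criterion $\widehat U_n$ over $\Theta$. Write
$$r_n=\mathbb E\sup_{\theta\in\Theta}|\widehat U_n(\theta)-\mathbb P_ng_\theta|,\qquad \mathrm{App}(\Pi)=L^*-\sup_{\pi\in\Pi}L(\pi).$$
With a known propensity score, one can take $\bar\mu_a=0$ and $r_n=0$. For their cross-fitted criterion, FQX (Lemma 4.1) show that $r_n=o(n^{-1/2})$ under their conditions on the nuisance estimators and the growth of $V$.

**Theorem 4.1.** Suppose Assumptions 2.1, 2.2 and 3.1 hold, and let $\varepsilon_n$ be given by (1.1). For a constant $C$ depending only on $M$ and $\kappa$,
$$\mathbb E[L^*-L(\widehat\pi_n)]\le3\,\mathrm{App}(\Pi)+C\varepsilon_n+4r_n .$$
The same bound holds for $\mathbb E|\widehat U_n(\widehat\theta_n)-L^*|$.

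The rule does not use $(\delta,p)$. The bound may therefore be minimized over all pairs for which Assumption 3.1 holds.

### 4.2 Lower Bounds

For all lower bounds, fix $\ell\in(0,1/4)$ and set $\mathcal B=[\ell,1-\ell]$ and $\mathcal A=[2\ell,1-2\ell]$. Let $\mathcal P(\delta,p)$ consist of the distributions with propensity score $1/2$ that satisfy Assumptions 2.1, 2.2 and 3.1 with $M=2$ for every $\alpha\in\mathcal A$. Unless stated otherwise, a learning rule may return any policy in $\Pi_o$.

**Theorem 4.2.** There are $c,\delta_0>0$, depending only on $\ell$, such that the following hold for all $\alpha\in\mathcal A$, $\delta\le\delta_0$, $p\in[0,1]$ and $2\le V\le n$.

1. For some class $\Pi$ of VC dimension at most $V$, every rule $\widehat\pi$ satisfies
$$\sup_{P\in\mathcal P(\delta,p):\ \mathrm{App}(\Pi)=0}\mathbb E[L^*-L(\widehat\pi)]\ge c\,\varepsilon_n .$$
If $\log(e/\delta)$ is replaced by 1 in (1.1), this holds for *every* class of VC dimension $V$.
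2. Replace $L$ by the mean $\mathbb EY(\pi)$, or by $\mathbb E(Y(\pi)-\eta_0)_-$ for a fixed $\eta_0\in\mathcal B$. For every class of VC dimension $V$, the corresponding minimax regret over $\mathcal P(\delta,0)$ is at least $c\sqrt{V/n}$.

**Remark 4.1.** Part 2 shows that responsiveness alone does not produce a fast rate. A planner who minimizes the shortfall below a fixed poverty line faces the rate $\sqrt{V/n}$. The improvement comes from optimizing the line together with the policy.

**Technical comparison with margin-based bounds.** The usual proof of a fast rate localizes around a single optimal policy. Here there may be a continuum of optimal policies, and the margin condition may fail at suboptimal cutoffs. We instead localize around the curve $\eta\mapsto\pi_\eta$. The term $\sqrt{G(\eta)}$ in (3.2) shows that the margin deteriorates only as the cutoff becomes suboptimal. The entropy of the curve produces the term $\sqrt{\log(e/\delta)/n}$.

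## 5 Uniqueness, Curvature and Inference

In this section, Assumptions 2.1, 2.2 and 3.1 hold with $p=0$ for every $\alpha$ in an interval $\mathcal A\subset(0,1)$. Constants may also depend on $\delta$. We add a subscript $\alpha$ where needed, and use the metric $|\eta-\eta'|+\|\pi-\pi'\|_{P,2}$.

**Theorem 5.1.**

1. For all but countably many $\alpha\in\mathcal A$, the function $U$ has a unique and well-separated maximizer $\theta^*=(\pi_{\eta^*},\eta^*)$ on $\Pi_o\times\mathcal B$.
2. There is a function $\Lambda:\mathcal A\to[1,\infty]$, depending only on $P$, such that $\mathrm{Leb}\{\Lambda>z\}\le2/z$ for $z\ge1$. Whenever $\Lambda(\alpha)<\infty$, the optimal cutoff is unique and
$$G(\eta)\ge\frac{(\eta-\eta^*)^2}{2\Lambda(\alpha)}\quad\text{for all }\eta\in\mathcal B.\tag{5.1}$$

Part 1 verifies the uniqueness condition of FQX (Assumption 5.2) for any class containing the first-best policy. Under their remaining conditions, their Wald interval is therefore asymptotically valid, for each fixed $P$, at all but countably many $\alpha$.

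**Theorem 5.2.**

1. If $\Lambda(\alpha)<\infty$, then both $\mathbb E[L^*-L(\widehat\pi_n)]$ and $\mathbb E|\widehat U_n(\widehat\theta_n)-\mathbb P_ng_{\theta^*}|$ are at most
$$3\,\mathrm{App}(\Pi)+C\Lambda(\alpha)^{1/3}(V/n)^{2/3}+4r_n .$$
2. If $\mathrm{App}_\alpha(\Pi)=0$ and $r_n=0$ for all $\alpha\in\mathcal A$, then
$$\int_{\mathcal A}\mathbb E[L_\alpha^*-L_\alpha(\widehat\pi_{n,\alpha})]\,d\alpha\le C\,(V/n)^{2/3},$$
where $C$ depends only on $M$, $\kappa$ and $\delta$.
3. In the setting of Theorem 4.2, there is a class $\Pi$ of VC dimension $V$ with the following property. Every family of rules has integrated regret at least $c\delta(V/n)^{2/3}$ at some $P\in\mathcal P(\delta,0)$ for which $\mathrm{App}_\alpha(\Pi)=0$ throughout $\mathcal A$.

**Remark 5.1.** Part 1 extends asymptotic normality to growing classes. Suppose $\mathrm{App}(\Pi_n)=0$, $V=o(n^{1/4})$ and $r_n=o(n^{-1/2})$. If $\Lambda(\alpha)<\infty$, which holds for almost every $\alpha$, then
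$$\sqrt n\,\big(\widehat U_n(\widehat\theta_n)-L^*\big)\rightsquigarrow N\big(0,\mathrm{Var}[g_{\theta^*}(Z)]\big).$$

## 6 General Policy Classes

When $\Pi$ is far from the first best, two very different policies in $\Pi$ can be almost tied. The proof of Theorem 3.1 suggests that a recombination of them then beats their average. Constructing it requires only rough knowledge of signs.

**Assumption 6.1.** We are given nonrandom functions $\check\tau$ and $\check\Delta$ that are uniformly within $\delta/4$ of $\tau$ and $\Delta$ on $\mathcal X\times\mathcal B$.

The function $\Delta$ is $M$-Lipschitz in $\eta$. Hence any uniformly consistent estimator of $\tau$ from an independent sample, together with its difference quotient at a small fixed step, satisfies this condition with probability tending to one. FQX already assume uniform consistency (Assumption 4.2), and no rate is needed here.

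Suppose that the propensity score is known and that there are $2n$ observations. On the first half, let $U_n(\theta)=\mathbb P_ng_\theta$ with $\bar\mu_a=0$, and let $d_n(\pi,\pi')=\mathbb P_n\mathbf 1\{\pi\ne\pi'\}$. Put $\lambda=\delta^2/(48M)$. Carry out steps (a)–(c) for each of $n+1$ equally spaced cutoffs $\eta$ spanning $\mathcal B$, and then step (d).

(a) Let $\pi^{(1)}$ maximize $U_n(\pi,\eta)$ over $\Pi$.

(b) Let $\pi^{(2)}$ maximize $U_n(\pi,\eta)+\lambda\,d_n(\pi,\pi^{(1)})^2$ over $\Pi$.

(c) Where $\pi^{(1)}$ and $\pi^{(2)}$ agree, let $\pi^+$ and $\pi^-$ take their common value. Elsewhere, set
$$\pi^\pm(x)=\begin{cases}\mathbf 1\{\check\tau(x,\eta)>0\}&\text{if }|\check\tau(x,\eta)|>\delta/2,\\ \mathbf 1\{\pm\check\Delta(x,\eta)>0\}&\text{otherwise.}\end{cases}$$

(d) Among the $2(n+1)$ policies $\pi^\pm$, select $\widetilde\pi$ by $\alpha$-EWM on the second half.

**Theorem 6.1.**

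1. Suppose Assumptions 2.1, 2.2, 3.1 and 6.1 hold with $p=0$, and let $n\ge3$. For every class $\Pi$ of VC dimension at most $V$,
$$\mathbb E\Big[\sup_{\pi\in\Pi}L(\pi)-L(\widetilde\pi)\Big]\le C\left\{\sqrt{\frac{\log n}{n}}+\Big(\frac{V\log n}{n}\Big)^{2/3}\right\},$$
where $C$ depends only on $M$, $\kappa$ and $\delta$.
2. In the setting of Theorem 4.2, there is a class $\Pi$ of VC dimension $V$ for which the following hold over $\mathcal P(\delta,0)$, even given the pilot. Every rule with values in $\Pi$ has worst-case regret at least $c\delta\sqrt{V/n}$ relative to $\Pi$. For mean welfare, every rule does, whether or not it takes values in $\Pi$.

## 7 Concluding Remarks

Optimizing the tail cutoff rules out the near-ties that make policy learning slow, except among individuals whose lower tail barely responds to treatment. The rate (1.1) measures both the gain and the cost of these exceptions.

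The results have limits. Responsiveness is a substantive condition: it fails for individuals with no treatment effect and for those who are certain to be above the cutoff. We have not optimized the dependence on $\alpha$, $M$ and $\kappa$, or the logarithms in Theorem 6.1. The recombined policy of Section 6 is useful only when $\Pi$ is a benchmark and not a binding constraint. Other rank-dependent criteria are also convex in the outcome distribution, and it would be interesting to determine their analogue of (1.1).

# Appendix

## A Empirical Process Tools

We use three standard results. Write $T_{\mathcal F}=\sup_{f\in\mathcal F}|(\mathbb P_n-P)f|$, and let $\|\cdot\|_2$ be the $L^2$ norm of a random variable.

**Maximal inequality** (Chernozhukov, Chetverikov and Kato, 2014, Corollary 5.1). Let $\mathcal F$ have an envelope $F$ bounded by a constant $\bar F$. Suppose $\sup_QN(\epsilon\|F\|_{Q,2},\mathcal F,L^2(Q))\le(A_0/\epsilon)^v$ for $0<\epsilon\le1$, where $A_0\ge e$ and $v\ge1$. If $PF^2\le s^2$ and $\sup_fPf^2\le\sigma^2\le s^2$, then
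$$\mathbb ET_{\mathcal F}\le C\sigma\sqrt{\frac{v\log(A_0s/\sigma)}{n}}+C\bar F\,\frac{v\log(A_0s/\sigma)}n.\tag{A.1}$$

**Concentration** (Bousquet, 2002). With probability at least $1-e^{-x}$, we have $T_{\mathcal F}\le2\mathbb ET_{\mathcal F}+C\sigma\sqrt{x/n}+C\bar Fx/n$. For $N$ classes sharing the bounds $\sigma$ and $\bar F$, a union bound and integration give
$$\Big\|\max_{k\le N}T_{\mathcal F_k}\Big\|_2\le2\max_k\mathbb ET_{\mathcal F_k}+C\sigma\sqrt{\frac{\log(eN)}n}+C\bar F\,\frac{\log(eN)}n.\tag{A.2}$$

**Entropy** (van der Vaart and Wellner, 1996, Theorem 2.6.4). For every probability measure $Q$, we have $N(\epsilon,\Pi,L^2(Q))\le(C/\epsilon)^{CV}$. Apply this to $Q(\cdot|S)$ and use the Lipschitz property of $\gamma_\eta$. For any fixed policy $\pi_\circ$ and set $S$, the class $\{(\pi-\pi_\circ)\gamma_\eta\mathbf 1_S:(\pi,\eta)\in\Theta\}$ then satisfies the entropy condition with $F=K\mathbf 1_S$, $A_0=C$ and $v=CV$. The same holds when $\pi_\circ$ also ranges over $\Pi$, and for the indicators $\mathbf 1\{\pi\ne\pi'\}$ with $F=1$.

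The first lemma avoids a logarithmic factor by using local envelopes, in the spirit of Giné and Koltchinskii (2006).

**Lemma A.1.** Fix a policy $\pi_\circ$, a number $m\ge(V/n)^{1/3}$, and disjoint sets $S_0,S_1,\dots$ with union $S$. Let $\Pi'\subseteq\Pi$. Suppose that, for all $j$ and all $\pi\in\Pi'$,
$$P(S_j)\le2^jm,\qquad P(S_j\cap\{\pi\ne\pi_\circ\})\le2^{-j}m.$$
Then $\mathcal F=\{(\pi-\pi_\circ)\gamma_\eta\mathbf 1_S:\pi\in\Pi',\eta\in\mathcal B\}$ satisfies $\mathbb ET_{\mathcal F}\le C\sqrt{Vm/n}$ and $\sup_fPf^2\le C(m\wedge1)$.

*Proof.* The second claim follows by summing over $j$. For $m\ge1$, the first follows from (A.1) with $\sigma=s=K$.

For $m<1$, put $J=\lceil\log_2(1/m)\rceil$ and merge all $S_j$ with $j\ge J$ into one set with index $J$. Its mass is at most $1\le2^Jm$, and the disagreement on it has mass at most $2^{1-J}m$. Apply (A.1) on the $j$-th set with $s^2=K^22^{j+1}m$ and $\sigma^2=K^22^{1-j}m$. Summing gives
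$$\mathbb ET_{\mathcal F}\le C\sqrt{Vm/n}\,\sum_{j\ge0}2^{-j/2}\sqrt{j+1}+C(J+1)^2\,V/n .$$
Since $V/n\le m^3$, we have $V/n\le m\sqrt{Vm/n}$. Finally, $m(J+1)^2\le C$. ∎

**Lemma A.2.** Let $\nu$ be a process and $D\ge0$ a nonrandom function on the same index set. Suppose $\|\sup_{D\le r}|\nu|\|_2\le C_1\varepsilon^{3/4}r^{1/4}$ for all $r\ge\varepsilon$. Then
$$\mathbb E\sup\,(|\nu|-D/2)_+\le(C_1+3C_1^2)\,\varepsilon.$$

*Proof.* Let $T_j=\sup_{D\le2^j\varepsilon}|\nu|$, with an empty supremum equal to zero. Since $(x-y)_+\le x^2/(4y)$ for $y>0$, the supremum in the claim is at most
$$T_0+\sum_{j\ge1}(T_j-2^{j-2}\varepsilon)_+\le T_0+\sum_{j\ge1}\frac{T_j^2}{2^j\varepsilon}.$$
Take expectations and use $\sum_{j\ge1}2^{-j/2}<3$. ∎

## B Proofs of the Upper Bounds

### B.1 Two Common Steps

**Basic inequality.** Put $\nu(\theta)=(\mathbb P_n-P)g_\theta$ and $R=\sup_\Theta|\widehat U_n(\theta)-\mathbb P_ng_\theta|$. Suppose that random variables $\zeta$ and $T\ge0$ satisfy
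$$|\nu(\theta)-\zeta|\le\mathcal E(\theta)/2+T\quad\text{for all }\theta\in\Theta.\tag{B.1}$$
For any $\theta\in\Theta$, the definition of $\widehat\theta_n$ gives $\mathcal E(\widehat\theta_n)\le\mathcal E(\theta)+\nu(\widehat\theta_n)-\nu(\theta)+2R$. Also, $\widehat U_n(\theta)-L^*-\zeta$ lies between $-\frac32\mathcal E(\theta)-T-R$ and $T+R$. Since $\inf_\Theta\mathcal E=\mathrm{App}(\Pi)$, we obtain
$$\begin{aligned}L^*-L(\widehat\pi_n)\le\mathcal E(\widehat\theta_n)&\le3\,\mathrm{App}(\Pi)+4T+4R,\\ |\widehat U_n(\widehat\theta_n)-L^*-\zeta|&\le\tfrac32\mathrm{App}(\Pi)+T+R.\end{aligned}\tag{B.2}$$

**Layers.** Given $\eta_\circ\in\mathcal B$ and $t>0$, partition $\mathcal X_\delta$ into
$$S_0=\{x\in\mathcal X_\delta:|\tau(x,\eta_\circ)|\le2t\},\qquad S_j=\{x\in\mathcal X_\delta:2^jt<|\tau(x,\eta_\circ)|\le2^{j+1}t\},\quad j\ge1 .$$
Suppose $|\eta-\eta_\circ|\le t$ and $\mathcal E(\pi,\eta)\le r$. On $S_j$ with $j\ge1$, we have $\pi_\eta=\pi_{\eta_\circ}$ and $|\tau(\cdot,\eta)|\ge2^{j-1}t$. Hence (3.2) and (2.1) give
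$$\begin{aligned}P(S_j)&\le2^j\,\frac{8Mt}{\delta^2}+\frac{\sqrt{8MG(\eta_\circ)}}\delta&&(j\ge0),\\ P(S_j\cap\{\pi\ne\pi_{\eta_\circ}\})&\le2^{1-j}\,r/t&&(j\ge1).\end{aligned}\tag{B.3}$$
For $j=0$, we bound the disagreement by $P(S_0)$.

### B.2 Proof of Theorem 4.1

By (B.2), it suffices to prove (B.1) with $\zeta=0$ and $\mathbb ET\le C\varepsilon_n$. Inequality (A.1) gives $\mathbb E\sup_\Theta|\nu|\le C\sqrt{V/n}$. We may therefore assume that $\varepsilon:=\varepsilon_n\le1$ equals the second expression in (1.1).

Fix $r\ge\varepsilon$. Put $t=\delta\sqrt r$ and $m=11M\sqrt r/\delta$, so that $m\ge(V/n)^{1/3}$. Let $\eta_1,\dots,\eta_N$ be a maximal $t$-separated subset of $\{\eta\in\mathcal B:G(\eta)\le r\}$. Then $N\le1+1/t$. If $\mathcal E(\pi,\eta)\le r$, some $\eta_k$ is within $t$ of $\eta$, and we write
$$g_\theta-\alpha\eta=\big[\Gamma_{0,\eta}+\pi_{\eta_k}\gamma_\eta\mathbf 1_{\mathcal X_\delta}\big]+\big[\pi\gamma_\eta\mathbf 1_{\mathcal X\setminus\mathcal X_\delta}\big]+\big[(\pi-\pi_{\eta_k})\gamma_\eta\mathbf 1_{\mathcal X_\delta}\big].$$
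For each bracket, we bound the $L^2$ norm of the supremum of the empirical process.

*First bracket.* Let $x\in\mathcal X_\delta$. Between two zeros of $\tau(x,\cdot)$ in $\mathcal B$, Rolle's theorem gives a point where $\Delta=0$, and hence $|\tau|\ge\delta$. The zeros are thus at least $2\delta$ apart. Along any increasing sequence of cutoffs, $\pi_\eta(x)$ therefore changes value at most $2+1/\delta\le3/\delta$ times.

Integrating this count shows that an $\epsilon$-separated subset of $\{\pi_\eta\mathbf 1_{\mathcal X_\delta}:\eta\in\mathcal B\}$ in $L^2(Q)$ has at most $1+3/(\delta\epsilon^2)$ elements. The first brackets thus belong to a class with a constant envelope, $A_0=C/\delta$ and $v=3$. By (A.1) and (A.2), their contribution is at most $C\sqrt{\log(e/\delta)/n}+C\log(e/\delta)/n\le C\varepsilon$.

*Second bracket.* It vanishes almost surely if $p=0$. Otherwise, (A.1) and (A.2) with $\sigma=s=K\sqrt p$ give $C\sqrt{pV/n}+CV/n\le C\varepsilon$.

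*Third bracket.* For each $k$, (B.3) with $\eta_\circ=\eta_k$ verifies the conditions of Lemma A.1, because $8M+\sqrt{8M}\le11M$. By (A.2), the contribution is at most
$$C\sqrt{\frac{Vm}n}+C\sqrt{\frac{(m\wedge1)\log(eN)}n}+C\,\frac{\log(eN)}n .$$
The first term is at most $C(V/(\delta n))^{1/2}r^{1/4}\le C\varepsilon^{3/4}r^{1/4}$. Since $N\le1+11M/(\delta^2m)$,
$$\log(eN)\le C\log(e/\delta)+(\log(1/m))_+ .$$
Thus $(m\wedge1)\log(eN)\le C\log(e/\delta)$, and the second term is at most $C\varepsilon$. Since $m\ge n^{-1/3}$, the third is at most $C(\varepsilon^2+n^{-1}\log n)\le C\varepsilon$.

Altogether, $\|\sup_{\mathcal E\le r}|\nu|\|_2\le C\varepsilon^{3/4}r^{1/4}$. Lemma A.2 completes the proof. ∎

### B.3 Proof of Theorem 5.1

For $\beta\in\mathbb R$, let
$$H(\beta)=\max_{\eta\in\mathcal B}\big\{\beta\eta+\mathbb E[\mu_0(X,\eta)+\tau(X,\eta)_+]\big\}.$$
This function is convex, and $H(\alpha)=L^*_\alpha$ on $\mathcal A$. Its right derivative $q$ is nondecreasing and takes values in $\mathcal B$. Every optimal cutoff at level $\alpha$ is a subgradient of $H$ at $\alpha$. The optimal cutoff is therefore unique, and equals $q(\alpha)$, outside the countable set of jumps of $q$.

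Fix such an $\alpha$, and suppose $\mathcal E(\pi_k,\eta_k)\to0$. Since $G$ is continuous with a unique zero, $\eta_k\to\eta^*$. Since $U(\pi,\cdot)$ is 1-Lipschitz, $\mathcal E(\pi_k,\eta^*)\to0$. By (2.1) and Corollary 3.1, for every $t>0$,
$$P(\pi_k\ne\pi_{\eta^*})\le4Mt/\delta^2+\mathcal E(\pi_k,\eta^*)/t .$$
Hence $P(\pi_k\ne\pi_{\eta^*})\to0$, which proves part 1.

For part 2, the Stieltjes measure $dq$ has mass at most one. Let $\Lambda(\alpha)=1\vee\sup_Idq(I)/|I|$, where $I$ ranges over bounded open intervals containing $\alpha$. The Hardy–Littlewood maximal inequality on the line gives $\mathrm{Leb}\{\Lambda>z\}\le2/z$.

If $\Lambda=\Lambda(\alpha)<\infty$, then $|q(\beta)-q(\alpha)|\le\Lambda|\beta-\alpha|$ for all $\beta$. In particular, $\eta^*=q(\alpha)$ is unique. For all $h\in\mathbb R$ and $\eta\in\mathcal B$,
$$H(\alpha)-G(\eta)+h\eta\le H(\alpha+h)\le H(\alpha)+h\eta^*+\Lambda h^2/2 .$$
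Taking $h=(\eta-\eta^*)/\Lambda$ gives (5.1). ∎

### B.4 Proof of Theorem 5.2, Parts 1 and 2

Put $\varepsilon=\Lambda^{1/3}(V/n)^{2/3}$ and $\pi^*=\pi_{\eta^*}$. For $r\ge\varepsilon$, let $t=\sqrt{2\Lambda r}$ and $m=8Mt/\delta^2\ge(V/n)^{1/3}$. By (5.1), $\mathcal E(\pi,\eta)\le r$ implies $|\eta-\eta^*|\le t$. Write
$$g_\theta-g_{\theta^*}=(\pi-\pi^*)\gamma_\eta+\big(g_{(\pi^*,\eta)}-g_{(\pi^*,\eta^*)}\big).$$
Since $G(\eta^*)=0$ and $2r/t\le t\le m$, (B.3) verifies the conditions of Lemma A.1 for the first term. The second term ranges over a one-parameter Lipschitz family with envelope $C(t\wedge1)$. By Lemma A.1, (A.1) and (A.2),
$$\Big\|\sup_{\mathcal E\le r}|\nu(\theta)-\nu(\theta^*)|\Big\|_2\le C\sqrt{Vt/n}+C\,\frac{t\wedge1}{\sqrt n}\le C\varepsilon^{3/4}r^{1/4}.$$
Lemma A.2 gives (B.1) with $\zeta=\nu(\theta^*)$ and $\mathbb ET\le C\varepsilon$. Since $L^*+\zeta=\mathbb P_ng_{\theta^*}$, part 1 follows from (B.2). Part 2 follows because
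$$\int_{\mathcal A}\Lambda^{1/3}\,d\alpha\le1+\int_1^\infty2z^{-3}\,dz=2.\qquad∎$$

### B.5 Proof of Theorem 6.1, Part 1

Put $\varepsilon=(V\log n/n)^{2/3}$. We may assume $\varepsilon\le1$. Fix $\pi_\circ\in\Pi$ and a grid point $\eta$ with $U(\pi_\circ,\eta)\ge L(\pi_\circ)-1/n$. We suppress $\eta$ and write $d(\pi,\pi')=P(\pi\ne\pi')$.

*Step 1: the gain from recombination.* Split $\{\pi^{(1)}\ne\pi^{(2)}\}$ into the part $S'$ where $|\check\tau|>\delta/2$ and the remainder $S''$. On $S'$, the function $\tau$ has the sign of $\check\tau$, and $|\tau|\ge\delta/4$. On $S''$ we have $|\tau|<\delta$. Almost surely on $S''$, therefore, $|\Delta|\ge\delta$ and $\Delta$ has the sign of $\check\Delta$. It follows that
$$U(\pi^+)+U(\pi^-)=U(\pi^{(1)})+U(\pi^{(2)})+\mathbb E[|\tau|\mathbf 1_{S'}],\qquad F_{\pi^-}(\eta)-F_{\pi^+}(\eta)\ge\delta P(S'').$$
Applying Lemma 2.1 as in Theorem 3.1,
$$L(\pi^+)+L(\pi^-)-U(\pi^{(1)})-U(\pi^{(2)})\ge\frac{\delta P(S')}4+\frac{\delta^2P(S'')^2}{4M}\ge6\lambda\,d(\pi^{(1)},\pi^{(2)})^2.\tag{B.4}$$

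*Step 2: a uniform deviation bound.* Let $r\ge\varepsilon$. For the pairs in $\Pi^2$ with $\lambda d^2\le r$, apply (A.1) and (A.2) with $s=K$ and $\sigma^2=K^2\min(1,\sqrt{r/\lambda})$. This gives
$$\Big\|\sup_{\lambda d^2\le r}|(\mathbb P_n-P)(\pi-\pi')\gamma_\eta|\Big\|_2\le C(\varepsilon^{3/4}r^{1/4}+\varepsilon^{3/2})\le C\varepsilon^{3/4}r^{1/4}.$$
By Lemma A.2, the process is bounded by $\lambda d^2/2+T$, where $T\ge0$ and $\mathbb ET\le C\varepsilon$. Let $T'=\sup_{\Pi^2}|d_n-d|$, so that $\mathbb ET'^2\le CV/n$. Put $\xi=T+\lambda T'^2$. Then $\mathbb E\xi\le C\varepsilon$, and for all $\pi,\pi'\in\Pi$,
$$|U_n(\pi)-U_n(\pi')-U(\pi)+U(\pi')|\le\lambda\,d_n(\pi,\pi')^2+\xi.\tag{B.5}$$

*Step 3: comparison with $\pi_\circ$.* Let $D=d_n(\pi^{(1)},\pi^{(2)})$. By (B.5) and step (b),
$$U(\pi_\circ)-U(\pi^{(1)})\le U_n(\pi^{(2)})-U_n(\pi^{(1)})+\lambda D^2+\xi .$$
By step (a), the right side is at most $\lambda D^2+\xi$. Applying (B.5) to it instead gives $U(\pi_\circ)-U(\pi^{(2)})\le2\lambda D^2+2\xi$. Add these two bounds and use $D^2\le2d(\pi^{(1)},\pi^{(2)})^2+2T'^2$. Together with (B.4), this yields
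$$2U(\pi_\circ)\le U(\pi^{(1)})+U(\pi^{(2)})+6\lambda\,d(\pi^{(1)},\pi^{(2)})^2+9\xi\le L(\pi^+)+L(\pi^-)+9\xi .$$
Thus some candidate has welfare at least $L(\pi_\circ)-1/n-9\xi/2$.

*Step 4: selection.* Conditionally on the first half, the scores in step (d) form $2(n+1)$ one-parameter Lipschitz families. By (A.1) with $A_0=Cn$ and $v=1$, selection loses at most $C\sqrt{\log n/n}$ in expectation. Taking the supremum over $\pi_\circ$ completes the proof. ∎

## C Proofs of the Lower Bounds

### C.1 A Family with Explicit Welfare

Choose bounded functions $\phi_1$ and $\phi_2$ as follows.

- The function $\phi_1$ is supported on $[0,\ell)$, with $\int\phi_1=0$ and $\int y\phi_1(y)\,dy=1$.
- The function $\phi_2$ is supported on $[0,\ell)\cup(1-\ell,1]$. Its integrals over the two pieces are $-1$ and $1$, and its first moment over each piece is zero.

Functions that are affine on each piece suffice. Set
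$$b_0=\min\Big\{\frac\ell2,\ \frac1{4(\|\phi_1\|_\infty+\|\phi_2\|_\infty)}\Big\},\qquad c_1=\frac{b_0}2,\qquad\delta_0=\min\Big\{\frac{b_0}{10},\frac1{44}\Big\}.$$
Let $Y(0)$ be uniform on $[0,1]$ and independent of $X$. Say that $x$ has *type* $(u,b)$, where $|u|,|b|\le b_0$, if $Y(1)$ given $X=x$ has density $1+u\phi_1+b\phi_2$. For $\eta\in\mathcal B$, direct integration gives
$$\tau(x,\eta)=u+b\eta,\qquad\Delta(x,\eta)=b,\qquad\mathbb E[Y(1)-Y(0)\mid X=x]=u.$$
If every $x$ has a type, then $F_\pi(\eta)=\eta-\mathbb E[b\pi]$ on $\mathcal B$. Assumption 2.2 thus holds with $M=1$ for all $\alpha\in\mathcal A$. Maximizing $U(\pi,\eta)=\alpha\eta-\eta^2/2+\mathbb E[(u+b\eta)\pi]$ gives
$$L(\pi)=\frac{\alpha^2}2+\mathbb E[(u+\alpha b)\pi]+\frac12\big(\mathbb E[b\pi]\big)^2.\tag{C.1}$$

*Equality in Theorem 3.1.* Let $X$ be uniform on $[\alpha,\alpha+b_0]$, with type $(-b_0x,b_0)$. Then $U(\pi_\eta,\eta)\le\alpha^2/2$, with equality on that interval. Let $\eta$ be its midpoint and $S=[\eta-h,\eta+h]$, with $0<h\le b_0/2$. Both sides of (3.1) equal $4h^2$.

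We use the following form of Assouad's argument.

**Lemma C.1.** Let $P_\omega$, $\omega\in\{\pm1\}^k$, have propensity score $1/2$, a common law of $(X,Y(0))$, and conditional outcome densities at least $1/2$. Let $I_1,\dots,I_k$ be disjoint covariate cells of mass $w$. Suppose that $\omega$ enters only through a term $t\omega_j\phi_1$ in the density of $Y(1)$ on $I_j$, and that $nwt^2\le c_1^2$. Then, for every rule $\widehat\pi$ and every $j$, the expected mass of $\{x\in I_j:\widehat\pi(x)\ne\mathbf 1\{\omega_j=1\}\}$, averaged over $\omega$, is at least $w/4$.

*Proof.* Consider two sign vectors that differ only in coordinate $j$. Bounding the divergence of one observation by its chi-square divergence, the Kullback–Leibler divergence between the samples is at most $4nwt^2\|\phi_1\|_\infty^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. For each $x\in I_j$, the two error probabilities therefore average at least $1/4$. Integrate over $x$ and average over the other coordinates. ∎

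### C.2 Proof of Theorem 4.2

In cases (a)–(c), $\Pi$ is any class of VC dimension $V$, and $X$ is supported on $V$ points that $\Pi$ shatters. Hence $\mathrm{App}(\Pi)=0$.

*(a) The term $n^{-1/2}$.* Use a single point, of type $(-\alpha\delta-\delta^2/2+t\omega,\ \delta)$, with $t=c_1/\sqrt n$. By (C.1), treating it changes $L$ by $t\omega$. Lemma C.1 gives regret at least $t/4$.

*(b) The term $(V/(\delta n))^{2/3}$.* Put $k=V-1$ and
$$m=\min\Big\{1,\Big(\frac{c_1^2k}{4\delta^4n}\Big)^{1/3}\Big\},\qquad t=c_1\sqrt{\frac k{nm}}.$$
Then $m\ge k/n$, so $t\le c_1$. Also $\delta^2m\le t/2$. Give each of $k$ points mass $m/k$ and type $(-\alpha\delta+t\omega_j,\delta)$. Give the last point mass $1-m$ and type $(-\delta,0)$. All points are $\delta$-responsive.

Let $\pi_\omega$ treat exactly the points with $\omega_j=1$. If $\pi$ disagrees with $\pi_\omega$ on mass $d$ among the first $k$ points, then (C.1) gives
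$$L(\pi_\omega)-L(\pi)\ge td-\delta^2md\ge td/2.$$
By Lemma C.1, the regret is at least $tm/8\ge c\min\{\sqrt{V/n},(V/(\delta n))^{2/3}\}$.

*(c) The term $\sqrt{pV/n}$.* If $p<k/n$, this term is at most $V/n$ and is covered by (b). Otherwise, repeat (b) with $m=p$, $t=c_1\sqrt{k/(np)}$ and types $(t\omega_j,0)$ on the first $k$ points. The quadratic term in (C.1) vanishes, and the regret is at least $tp/4\ge c\sqrt{pV/n}$.

*(d) The term $\sqrt{\log(e/\delta)/n}$.* Put
$$k=\min\big\{V,\ \lfloor\log_4(b_0^2/(1000\delta))\rfloor\big\}.$$
If $k<1$, then $\log(e/\delta)\le C$ and (a) applies. Otherwise $k\ge c\min\{V,\log(e/\delta)\}$, and we set $t=c_1\sqrt{k/n}$. If $t>\delta$, then $\delta<\sqrt{V/n}$, and (b) already gives $c\sqrt{V/n}$. So assume $t\le\delta$.

In $J=[\alpha,\alpha+b_0/2]$, place $2^k$ cutoffs $\eta_\omega$, one for each sign vector, at spacing $h=2^{-k-1}b_0$. For $j\le k$, define $\psi_j(\eta_\omega)=\omega_j$. Between consecutive cutoffs, let $\psi_j$ be constant if the two values agree and a half-period cosine otherwise. Extend it as a constant beyond the extreme cutoffs. Then $\psi_j$ is continuously differentiable, $|\psi_j|\le1$, and $|\psi_j''|\le10/h^2$ almost everywhere. Moreover, $|\psi_j'|\ge1$ wherever $|\psi_j|<1/2$.

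With probability $1/2$, let $X$ be uniform on $J$, with type $(-b_0x,b_0)$. Divide the remaining mass equally among $2k$ points $x_j,x_j'$ outside $J$. Give $Y(1)$ the densities
$$1+4\delta\big(\psi_j(\ell)\phi_1-\psi_j''\big)+t\omega_j\phi_1\ \text{ at }x_j,\qquad 1-4\delta\big(\psi_j(\ell)\phi_1-\psi_j''\big)\ \text{ at }x_j'.$$
They integrate to one. They lie in $[1/2,3/2]$, since $5\delta\le b_0$ and $40\delta/h^2\le1/4$. On $\mathcal B$,
$$\tau(x_j,\cdot)=4\delta\psi_j+t\omega_j,\qquad\tau(x_j',\cdot)=-4\delta\psi_j.$$
All covariate values are $\delta$-responsive, and $\psi_j'$ vanishes at the endpoints of $\mathcal B$. The distribution therefore belongs to $\mathcal P(\delta,0)$.

The interval $J$ contributes $\int_J\pi(x)(\eta-x)\,dx\le(\eta-\alpha)^2/2$ to $\mathbb E[\pi\tau]$. Also $(\pi(x_j)-\pi(x_j'))\psi_j\le1$. Hence, for all $\pi$ and all $\eta\in\mathcal B$,
$$U(\pi,\eta)\le\frac{\alpha^2}2+\delta+\frac t{4k}\sum_{j=1}^k\omega_j\pi(x_j).$$
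Let $\pi_\omega$ treat $\{x\in J:x<\eta_\omega\}$, the points $x_j$ with $\omega_j=1$, and the points $x_j'$ with $\omega_j=-1$. This policy maximizes the right side, and it attains equality at $\eta_\omega$. It is thus first best under $P_\omega$. The class $\Pi=\{\pi_\omega\}$ has $2^k$ members, so its VC dimension is at most $V$. By the last display and Lemma C.1, the regret is at least $t/16$.

Taking the largest of these bounds proves part 1.

For part 2, give each of $V$ shattered points mass $1/V$, and put $t=c_1\sqrt{V/n}$. Use types $(t\omega_j,\delta)$ for the mean and $(-\delta\eta_0+t\omega_j,\delta)$ for the fixed cutoff. In both cases, the criterion is a constant plus $(t/V)\sum_j\omega_j\pi(x_j)$. The regret is at least $t/4$. ∎

### C.3 Proof of Theorem 5.2, Part 3

Let $X$ be uniform on $[0,1]$. Divide $[0,1]$ into $N=\lceil N_0(n/V)^{1/3}\rceil$ equal blocks, where $N_0\ge1$ is a large constant depending only on $\ell$. Divide each block into $V$ equal cells.

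Let $\Pi$ contain the policies that, for some block, treat all earlier blocks, no later block, and any union of cells within that block. No two points from different blocks, or from the same cell, can be shattered. The VC dimension is therefore $V$.

On a cell $j$ in the block with center $z$, put $s(x)=z-\omega_j/(4N)$ and use type $(-\delta s(x),\delta)$. Then $\pi_\eta=\mathbf 1\{s<\eta\}\in\Pi$ for all $\eta\in\mathcal B$, so $\mathrm{App}_\alpha(\Pi)=0$ on $\mathcal A$. Lemma C.1 applies with $w=1/(NV)$ and $t=\delta/(4N)$.

With $\eta_\alpha=\alpha/(1-\delta)\in\mathcal B$, formula (C.1) becomes
$$L(\pi)=\text{constant}+\delta\,\mathbb E[(\eta_\alpha-s)\pi]+\frac{\delta^2}2(\mathbb E\pi-\eta_\alpha)^2 .$$
Consider the $\alpha\in\mathcal A$ for which $\eta_\alpha$ is within $1/(8N)$ of a block center. For $N_0$ large, they have Lebesgue measure at least $c$. For such an $\alpha$, we have $|s(x)-\eta_\alpha|\ge1/(8N)$ everywhere. Since $|x-s(x)|\le3/(4N)$, we also have $|x-\eta_\alpha|\le7|s(x)-\eta_\alpha|$.

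Let $\pi^\circ=\mathbf 1\{s<\eta_\alpha\}$ and $d=P(\pi\ne\pi^\circ)$. The integral of $|x-\eta_\alpha|$ over a set of measure $d$ is at least $d^2/4$. Hence
$$\rho:=\mathbb E\big[|s-\eta_\alpha|\mathbf 1\{\pi\ne\pi^\circ\}\big]\ge\max\{d/(8N),\ d^2/28\}.$$
Since $|\mathbb E\pi^\circ-\eta_\alpha|\le1/N$ and $\delta\le1/44$,
$$L(\pi^\circ)-L(\pi)\ge\delta\rho-\frac{\delta^2}2\Big(d^2+\frac{2d}N\Big)\ge(\delta-22\delta^2)\rho\ge\frac{\delta d}{16N}.$$
On the block containing $\eta_\alpha$, the policy $\pi^\circ$ treats exactly the cells with $\omega_j=1$. By Lemma C.1, the expectation of $d$, averaged over $\omega$, is at least $1/(4N)$. The averaged regret at $\alpha$ is thus at least $\delta/(64N^2)$. Integrate over $\alpha$ and choose the worst $\omega$. ∎

### C.4 Proof of Theorem 6.1, Part 2

Take $2V$ points $x_j,x_j'$ of equal mass, with types $(t\omega_j,\delta)$ and $(0,\delta)$ respectively. Here $t=(\delta/4)\sqrt{V/n}$, so Lemma C.1 applies to a sample of size $2n$. Let $\Pi$ consist of the $2^V$ policies that treat exactly one point of each pair and nothing else. Its VC dimension is $V$. The functions $\tau$ and $\Delta$ obtained by setting $t=0$ satisfy Assumption 6.1 for every $\omega$, so this pilot carries no information about $\omega$.

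On $\Pi$, the quantity $\mathbb E[b\pi]=\delta/2$ is constant. By (C.1), $L(\pi)$ is then a constant plus $\frac t{2V}\sum_j\omega_j\pi(x_j)$. The mean welfare has this form for every policy in $\Pi_o$. In both cases, Lemma C.1 gives regret at least $t/8$. ∎
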